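\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}
\newtheorem*{problem*}{Problem}
\newtheorem*{remark}{Remark}
\newtcolorbox{graybox}{colback=black!10!white,boxrule=0pt}

\newcommand{\eP}{\mathbf{e}}
\newcommand{\sP}{\mathbf{s}}
\newcommand{\gP}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bits}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Polynomial-time approximation of the global optimum in Data-Driven Computational Mechanics with monotone data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
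\maketitle

\begin{abstract}
We study the full discrete-continuous problem of Data-Driven Computational Mechanics, in which a pair from a finite data set is assigned to each element so as to minimize the distance to the compatible and conservative fields. The setting is the diffusion-reaction problem with a bounded, non-negative reaction coefficient, discretized with linear potentials and elementwise constant fluxes. The data are assumed strongly monotone with a constant $K>1$. They need not be dense, and departures from monotonicity enter the estimates through an additive term. We first show that, on any mesh, a convex quadratic program yields an assignment whose cost is within a factor $1+K^2$ of the global minimum. Then we prove that, for fixed $K$ and on uniform refinements of a fixed mesh in two or three dimensions, the factor $1+\eps$ can be reached in time $f(\eps)$ times a polynomial in the input size, of degree independent of $\eps$. Finally, we show that in two dimensions exact minimization is NP-hard already for samples of Fourier's law. Unless $\mathrm{P}=\mathrm{NP}$, the function $f$ cannot be a polynomial in $1/\eps$, and the exponent in $1+K^2$ cannot be lowered when $K$ is part of the input.
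\end{abstract}

\section{Introduction}

\textit{Data-Driven Computational Mechanics} (DDCM) dispenses with constitutive equations and computes directly with material measurements. In a diffusion-reaction problem these are gradient-flux pairs. One pair is assigned to each element of a mesh, and the assignment is to be chosen so that the resulting field lies as close as possible to the fields that satisfy compatibility and conservation. With $N$ elements and $\nu$ pairs there are $\nu^N$ assignments, and every element interacts with all the others through an elliptic operator.

When the assignment is prescribed, what remains is a linear problem. Bazon, Gebhardt, Buscaglia and Ausas \cite{Bazon2025} established its well-posedness and gave convergent finite element formulations for it. They left open the problem in which the assignment is also unknown. The question we address is how closely the \emph{global} minimum of that problem can be approached in polynomial time.

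The distance-minimizing formulation is due to Kirchdoerfer and Ortiz \cite{KO2016}, who solved it with an \textit{alternating direction method} (ADM). Convergence of its minimizers as the data approach a constitutive law is studied in \cite{KO2016,CMO2018}. These results do not say how the minimizers are to be found. Mixed-integer programming finds them for small problems \cite{Kanno2019}. For one-dimensional problems, an initialization that is globally optimal in certain symmetric cases is given in \cite{GLS2025}. Annealing \cite{KO2017} and greedy strategies \cite{Nguyen2026} have been proposed to avoid poor local minima. A recent comparison with exhaustive enumeration on hydraulic networks found the ADM very sensitive to its starting point, and annealing much more reliable \cite{Bazon2026}. In \cite{Ausas2026} the global problem is described as NP-hard and deferred to future work. To our knowledge, no polynomial-time method with a guaranteed approximation ratio is available for multidimensional meshes.

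We determine the approximability of the problem for the lowest-order natural formulation of \cite{Bazon2025}, with a bounded, non-negative reaction coefficient. The answer is governed by a monotonicity constant $K$ that can be read from the data. On any mesh, a convex program gives a lower bound and an assignment within a factor $1+K^2$ of it (Theorem~\ref{thm:convex}). Our main result, Theorem~\ref{thm:main}, improves this factor to $1+\eps$ for fixed $K$ and uniformly refined meshes. The running time is $f(\eps)$ times a fixed polynomial in the input size; that is, the problem has an \emph{efficient polynomial-time approximation scheme}. Both theorems extend to noisy, non-monotone data with an additive error. In two dimensions, Theorem~\ref{thm:hard} excludes an exact polynomial algorithm, and also a running time polynomial in $1/\eps$, unless $\mathrm{P}=\mathrm{NP}$.

Several of the tools are borrowed. The stability estimate is a form of the transversality used in \cite{CMO2018}. The convex program combines the convexification of binary quadratic programs \cite{HammerRubin} with the translation method \cite{Kohn1991}. The scheme uses shifted grids \cite{HochbaumMaass,Arora1998}, the removal of small cubes near the boundaries of much larger ones \cite{NTV2003}, and the trimming of lists in dynamic programming \cite{IbarraKim}. Approximation schemes for planar spin systems \cite{BBT2009} rely on short-range interactions, which we do not have. Hierarchical matrices \cite{BebendorfHackbusch} compress the interaction of well-separated clusters, whereas we need to compress that of a cluster with its whole complement. The main new step does so with a rank independent of the mesh size, at the price of an error that is small on average over the shifts.

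In Section 2 we state the problem, prove its stability for monotone data and construct the two algorithms. Section 3 contains three test cases, all treated analytically: two concern the ADM and the third gives the hardness result. Section 4 discusses the scope and limitations of the results.

\section{The model problem}

Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be a connected Lipschitz polyhedron. The potential $u$, its gradient $\eP$ and the flux $\sP$ satisfy
\[
\nabla\cdot\sP+\zeta u=q,\qquad \eP=\nabla u,\qquad 0\le\zeta\le\zeta_{\max}.
\]
We impose $u=0$ on a part $\partial\Omega_D$ of the boundary with positive measure, and zero normal flux on the rest. The $L^2(\Omega)$ norm and scalar product are $\|\cdot\|$ and $(\cdot,\cdot)$. A state is a pair $z=(\eP,\sP)\in\R^{2d}$, with norm $|z|^2=|\eP|^2+|\sP|^2$. The weight $\kappa$ that multiplies the flux in \cite{Bazon2025} is thus absorbed in the units of $\sP$, $\zeta$ and $q$.

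Let $\T_h$ be a conforming simplicial mesh with $N$ elements that resolves $\partial\Omega_D$. Let $U_h$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega_D$, let $S_h$ consist of the elementwise constant vector fields, and put $V_h=S_h\times S_h$. The feasible set is
\begin{equation}\label{eq:Z}
Z_h=\{(\nabla u,\sP): u\in U_h,\ \sP\in S_h,\ (\zeta u,v)-(\sP,\nabla v)=(q,v)\ \ \forall v\in U_h\},
\end{equation}
and $\delta Z_h$ is the linear space obtained for $q=0$. Any $u\in U_h$ can be completed to a feasible pair by taking for $\sP$ a suitable element of $\nabla U_h$.

\begin{graybox}
\begin{problem*}[P1]
Given $y\in V_h$, find the point $Py\in Z_h$ closest to $y$. The cost of $y$ is $J(y)=\|y-Py\|^2$.
\end{problem*}
\end{graybox}

This is the natural formulation of \cite{Bazon2025} at lowest order, with the cost multiplied by two. It amounts to one linear system. Now let $\D=\{y_1,\dots,y_\nu\}\subset\R^{2d}$ be the data set. An \emph{assignment} is a field $y\in V_h$ with values in $\D$.

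\begin{graybox}
\begin{problem*}[P2]
Find an assignment that attains
\[
J^*=\min\{J(y): y \text{ is an assignment}\}.
\]
\end{problem*}
\end{graybox}

For a symmetric operator $B$ on $V_h$ we write $B[w]=(Bw,w)$. Let $A$ be the orthogonal projection of $V_h$ onto $\delta Z_h^\perp$. Then
\begin{equation}\label{eq:JA}
A[w]=\dist^2(w,\delta Z_h),\qquad J(y)=A[y-z^\circ]\quad\text{for every } z^\circ\in Z_h .
\end{equation}

Running times are counted in bit operations. The input consists of the mesh, the data, an elementwise constant $\zeta$, the loads $(q,v)$ for the nodal basis functions $v$, and the constant $K$ defined below. All of these are rational, and $\bits$ is their total bit length.

\subsection{Stability and Convex Relaxation}

The dissipation of a state is $\Phi(z)=-\eP\cdot\sP$.

\begin{definition*}
Let $K>1$ and $\eta\ge0$. A subset of $\R^{2d}$ is \emph{$(K,\eta)$-monotone} if any two of its points satisfy
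\begin{equation}\label{eq:mono}
|y-y'|^2\le (K+K^{-1})\,\Phi(y-y')+\eta^2 .
\end{equation}
It is \emph{$K$-monotone} if this holds with $\eta=0$.
\end{definition*}

\begin{remark}
Samples of a linear law with symmetric conductivity and eigenvalues in $[1/K,K]$ are $K$-monotone. Samples of any law $\sP=-F(\eP)$ with $F$ strongly monotone and Lipschitz are $K$-monotone for some $K$ that depends only on the law. By Young's inequality, errors of size $\sigma$ in such samples give a $(2K,C_K\sigma)$-monotone set. Every finite set satisfies \eqref{eq:mono} for some $\eta$. Our algorithms use neither $\eta$ nor any underlying law.
\end{remark}

We use the coordinates $z^\pm=(\eP\mp\sP)/\sqrt2$, in which $|z|^2=|z^+|^2+|z^-|^2$ and $2\Phi(z)=|z^+|^2-|z^-|^2$. Define
\[
G(w)=\frac{2K\Phi(w)-|w|^2}{K^2-1}=\frac{|w^+|^2}{K+1}-\frac{|w^-|^2}{K-1},
\qquad c_K=\frac{2K^2}{K^2-1}.
\]
Inequality \eqref{eq:mono} is equivalent to
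\begin{equation}\label{eq:monoG}
|y-y'|^2\le(1+K^2)\,G(y-y')+c_K\eta^2 .
\end{equation}

\begin{theorem}[Stability]\label{thm:stab}
On any mesh,
\begin{equation}\label{eq:GA}
\int_\Omega G(w)\le A[w]\qquad\forall\, w\in V_h .
\end{equation}
Consequently, if $y,y'\in V_h$ take values in a common $(K,\eta)$-monotone set, then
\begin{equation}\label{eq:stab}
\|y-y'\|^2\le(1+K^2)\,A[y-y']+c_K\eta^2|\Omega| .
\end{equation}
\end{theorem}

\begin{proof}
For $w,z\in\R^{2d}$, the Cauchy--Schwarz inequality gives
\[
\frac{|w^+|^2}{K+1}\le|w^+-z^+|^2+\frac{|z^+|^2}{K},\qquad
\frac{|z^-|^2}{K}\le|w^--z^-|^2+\frac{|w^-|^2}{K-1}.
\]
Adding them, we get $G(w)\le|w-z|^2+\frac2K\Phi(z)$. If $z=(\nabla u,\sP)\in\delta Z_h$, the choice $v=u$ in \eqref{eq:Z} gives $\int_\Omega\Phi(z)=-(\zeta u,u)\le0$. Integrating and minimizing over $z\in\delta Z_h$ proves \eqref{eq:GA}. Then \eqref{eq:stab} follows from \eqref{eq:monoG}.
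\end{proof}

We now allow each element $T$ to mix the data. The weights satisfy $\theta_{T,i}\ge0$ and $\sum_i\theta_{T,i}=1$, and $\bar y\in V_h$ denotes the field $\bar y_T=\sum_i\theta_{T,i}y_i$.

\begin{graybox}
\begin{problem*}[P3]
Find weights $\theta$ that attain the minimum $\Psi^*$ of
\[
\Psi(\theta)=J(\bar y)+\sum_{T\in\T_h}|T|\Big(\sum_{i=1}^\nu\theta_{T,i}\,G(y_i)-G(\bar y_T)\Big).
\]
Then let $\hat y$ assign to each element a data pair closest to the value of $P\bar y$ on it.
\end{problem*}
\end{graybox}

\begin{theorem}[Convex relaxation]\label{thm:convex}
On any mesh, Problem P3 is a convex quadratic program, $\Psi^*\le J^*$, and $\hat y$ can be computed in time polynomial in $\bits$. If $\D$ is $(K,\eta)$-monotone, then
\begin{equation}\label{eq:ratio}
J(\hat y)\le(1+K^2)\,\Psi^*+\tfrac12c_K\eta^2|\Omega| .
\end{equation}
If, in addition, $z_h\in Z_h$ and the union of $\D$ with the values of $z_h$ is $(K,\eta)$-monotone, then
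\begin{equation}\label{eq:cea}
\|P\hat y-z_h\|^2\le(1+K^2)^2\,\|\dist(z_h,\D)\|^2+\tfrac12(3+K^2)\,c_K\eta^2|\Omega| .
\end{equation}
\end{theorem}

\begin{proof}
The quadratic part of $\Psi$ is $A[\bar y]-\int_\Omega G(\bar y)$, which is non-negative by \eqref{eq:GA}. A convex quadratic program with rational coefficients can be solved exactly in polynomial time \cite{KTK1980}. When all weights are $0$ or $1$ we have $\Psi=J$, so $\Psi^*\le J^*$.

For any quadratic form $g$ and any weights,
\[
\sum_i\theta_{T,i}\,g(y_i)-g(\bar y_T)=\frac12\sum_{i,j}\theta_{T,i}\theta_{T,j}\,g(y_i-y_j).
\]
Call this quantity $\Delta_T$ for $g=G$, and $v_T$ for $g=|\cdot|^2$. By \eqref{eq:monoG}, $v_T\le(1+K^2)\Delta_T+\frac12c_K\eta^2$. With optimal weights and $z=P\bar y$,
\[
|\hat y_T-z_T|^2\le\sum_i\theta_{T,i}|y_i-z_T|^2=|\bar y_T-z_T|^2+v_T .
\]
Multiplying by $|T|$ and summing gives \eqref{eq:ratio}, because $J(\hat y)\le\|\hat y-z\|^2$.

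Finally, $\|P\hat y-z_h\|\le\|\hat y-z_h\|$, and \eqref{eq:stab} bounds the square of the latter by $(1+K^2)J(\hat y)+c_K\eta^2|\Omega|$. Since $\Psi^*\le J^*\le\|\dist(z_h,\D)\|^2$, we obtain \eqref{eq:cea}.
\end{proof}

\begin{remark}
In \eqref{eq:cea} one may take for $z_h$ the finite element solution for an unknown $K$-monotone law from which the data were sampled. The error is then controlled by the distance to the data of those states that actually occur. Gaps elsewhere in the data set do no harm.
\end{remark}

\subsection{Approximation}

Fix a mesh $\T_0$ that resolves $\partial\Omega_D$, and let $\T_1,\T_2,\dots$ be its uniform refinements by edge midpoints (in three dimensions, as in \cite{Bey1995}). They are nested and uniformly shape regular, and the diameters of the elements of $\T_\ell$ are comparable to $2^{-\ell}$. In this subsection $\T_h=\T_L$. The letter $C$ denotes constants that depend only on $\T_0$, $\partial\Omega_D$ and $\zeta_{\max}$, unless stated otherwise.

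\begin{theorem}[Approximation of the global minimum]\label{thm:main}
Let $\T_h=\T_L$ and $\eps\in\{\frac12,\frac13,\dots\}$. Each of the following tasks can be carried out by a deterministic algorithm in time
\[
\exp\!\big(C\eps^{-2d}\log\eps^{-1}\big)\,\bits^{\,C}.
\]
\begin{itemize}
\item[(a)] Given an arbitrary finite data set and, as part of the input, a rational $z^\circ\in Z_h$, find an assignment $y$ such that
\[
J(y)\le J(y')+\eps\,\|y'-z^\circ\|^2\qquad\text{for every assignment } y'.
\]
\item[(b)] Given a $(K,\eta)$-monotone data set, find an assignment $y$ such that
\[
J(y)\le(1+\eps)\,J^*+\eps\,\eta^2|\Omega| .
\]
Here $C$ depends also on $K$.
\end{itemize}
In particular, $J(y)\le(1+\eps)J^*$ for $K$-monotone data.
\end{theorem}

The proof replaces $A$ by operators through which each cluster of elements interacts with the rest of the mesh in a bounded number of modes. We then minimize the corresponding quadratic forms cluster by cluster.

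\paragraph{Multilevel decompositions.}
Let $\{\phi_I\}$ collect the nodal basis functions of all the levels $0,\dots,L$, excluding Dirichlet nodes and scaled so that $\|\nabla\phi_I\|=1$. The level of $\phi_I$ is $\ell(I)$. We use the multilevel norm equivalence \cite{BY1993,Oswald1994}: with $C$ independent of $L$,
\begin{equation}\label{eq:bpx}
C^{-1}\|\nabla v\|^2\le\min\Big\{\sum_Ic_I^2: v=\sum_Ic_I\phi_I\Big\}\le C\|\nabla v\|^2\qquad\forall\,v\in U_h .
\end{equation}
By duality, for $\lambda\in U_h$ and $\sP\in S_h$,
\begin{equation}\label{eq:dual}
\|\nabla\lambda\|^2\le C\sum_I(\nabla\lambda,\nabla\phi_I)^2,\qquad
\sum_I(\sP,\nabla\phi_I)^2\le C\|\sP\|^2 .
\end{equation}
The supports of each level have bounded overlap, and $\|\phi_I\|\le C2^{-\ell(I)}$. Together with the Poincar\'e inequality, this gives
\begin{equation}\label{eq:react}
\sum_{\ell(I)\ge j}(\zeta u,\phi_I)^2\le C4^{-j}\|\nabla u\|^2\qquad\forall\,u\in U_h,\ j\ge0 .
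\end{equation}
For the flux we use the orthogonal Haar decomposition
\[
S_h=S_0\oplus\bigoplus_{\ell<L}\ \bigoplus_{\tau\in\T_\ell}H_\tau .
\]
Here $S_0$ consists of the fields that are constant on the elements of $\T_0$. The fields in $H_\tau$ are supported in $\tau$, are constant on its children and have mean zero. The level of $H_\tau$ is that of $\tau$.

\paragraph{Shifted grids and clusters.}
A \emph{shift} is one of the $2^L$ numbers $a\in2^{-L}\mathbb Z\cap[0,1)$. For $0\le k\le L$, grid $k$ consists of the hyperplanes $x_i\in a+2^{-k}\mathbb Z$, $i=1,\dots,d$. Grouping the elements of $\T_h$ according to the half-open cube of grid $k$ that contains their barycenter gives a partition of $\T_h$. We add the partition with one class and the partition into single elements. This gives $L+3$ nested partitions, whose classes we call \emph{clusters}. Each cluster has at most $C$ children in the next finer partition. We identify a cluster $Q$ with the union of its elements, and write $1_Q$ for multiplication by its characteristic function.

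\paragraph{The substitute operators.}
Let $t\le\frac12$ be a power of two, and define $m$ by $2^{-m}=t^2$. Fix an integer $c_0$ such that the supports of the $\phi_I$ and $H_\tau$ of level $\ell$ have diameter at most $c_02^{-\ell}$. The \emph{box} of such an object is the axis-parallel bounding box of its support, enlarged by $c_02^{-\ell}$ on every side. An object of level $\ell$ is \emph{cut} if $\ell\ge m$ and its box meets grid $\ell-m$. The box has sides at most $3c_02^{-\ell}$, while that grid has spacing $2^{m-\ell}$. Hence
\begin{equation}\label{eq:prob}
\text{each object is cut for at most a fraction $Ct^2$ of the shifts.}
\end{equation}

Let $X_a$ be the space of pairs $x=(u,\sP)$ in which $u$ is a combination of uncut $\phi_I$, and $\sP$ lies in the sum of $S_0$ and the uncut $H_\tau$. For any pair $x\in U_h\times S_h$ define the residuals
\[
\rho_I(x)=\begin{cases}(\zeta u,\phi_I)-(\sP,\nabla\phi_I),&\ell(I)<m,\\ -(\sP,\nabla\phi_I),&\ell(I)\ge m.\end{cases}
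\]
The operator $B_a$ on $V_h$ is defined by its quadratic form
\begin{equation}\label{eq:B}
B_a[w]=\min_{x=(u,\sP)\in X_a}\Big\{\|w-(\nabla u,\sP)\|^2+\frac1t\sum_I\rho_I(x)^2\Big\},
\end{equation}
where the sum runs over all $I$, cut or not. Taking $x=0$ shows that $0\le B_a[w]\le\|w\|^2$.

\begin{lemma}\label{lem:structure}
There is an integer $C_1$, with the same dependence as $C$, such that:
\begin{itemize}
\item[(i)] $A[w]\le B_a[w]+C_1t\|w\|^2$ for all $w\in V_h$ and all shifts $a$;
\item[(ii)] $2^{-L}\sum_aB_a[w]\le A[w]+C_1t\|w\|^2$ for all $w\in V_h$;
\item[(iii)] $\rank(1_{Q^c}B_a1_Q)\le C_1t^{-2d}$ for all shifts $a$ and all clusters $Q$ of that shift.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{(i)} Let $x=(u,\sP)$ attain the minimum in \eqref{eq:B}. Put $\alpha=\|w-(\nabla u,\sP)\|$ and $\beta^2=\sum_I\rho_I(x)^2$. Then $\alpha\le\|w\|$, so $\|\nabla u\|\le2\|w\|$. Define $\lambda\in U_h$ by
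\[
(\nabla\lambda,\nabla v)=(\zeta u,v)-(\sP,\nabla v)\qquad\forall\,v\in U_h ,
\]
so that $(\nabla u,\sP+\nabla\lambda)\in\delta Z_h$. By \eqref{eq:dual} and \eqref{eq:react}, $\|\nabla\lambda\|\le C\beta+Ct^2\|w\|$. The Cauchy--Schwarz inequality now gives
\[
A[w]^{1/2}\le\alpha+C\beta+Ct^2\|w\|\le(1+C^2t)^{1/2}B_a[w]^{1/2}+Ct^2\|w\| .
\]
Squaring and using $B_a[w]\le\|w\|^2$ proves (i).

\medskip
\noindent\textbf{(ii)} Let $z=(\nabla u,\sP)$ be the orthogonal projection of $w$ onto $\delta Z_h$, so that $\|z\|\le\|w\|$. Write $u=\sum c_I\phi_I$ with $\sum c_I^2\le C\|w\|^2$, and expand $\sP$ in the Haar decomposition. These expansions do not depend on the shift. Deleting their cut terms gives a pair $x_a=(u_a,\sP_a)\in X_a$. Put $\xi_a=\|z-(\nabla u_a,\sP_a)\|$. By \eqref{eq:bpx}, orthogonality and \eqref{eq:prob},
\[
2^{-L}\sum_a\xi_a^2\le Ct^2\|w\|^2 ,\qquad\text{and hence}\qquad 2^{-L}\sum_a\xi_a\le Ct\|w\| .
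\]
Since $z\in\delta Z_h$, the residual $\rho_I(u,\sP)$ is zero for $\ell(I)<m$ and equals $-(\zeta u,\phi_I)$ otherwise. By linearity, \eqref{eq:dual} and \eqref{eq:react},
\[
\sum_I\rho_I(x_a)^2\le Ct^4\|w\|^2+C\xi_a^2 .
\]
Using $x_a$ in \eqref{eq:B}, we find
\[
B_a[w]\le A[w]+2\|w\|\,\xi_a+\xi_a^2+Ct^3\|w\|^2+Ct^{-1}\xi_a^2 .
\]
Averaging over $a$ proves (ii).

\medskip
\noindent\textbf{(iii)} The rank is zero for the whole mesh and at most $2d$ for a single element. Let then $Q$ come from a cube $\hat Q$ of grid $k$. An uncut object of level $\ell\ge k+m$ has a box that misses grid $\ell-m$, and therefore misses grid $k$. That box lies either inside or outside $\hat Q$, and we call the object \emph{inner} or \emph{outer} accordingly. The other uncut objects, and the space $S_0$, are called \emph{coarse}. Inner objects are supported in $Q$, and outer objects vanish on $Q$.

Let $X^1$ consist of the pairs $(u,\sP)$ spanned by inner objects that satisfy $(\zeta u,\phi_I)=0$ whenever $\ell(I)<m$. These are at most $C2^{md}$ conditions. Let $X^2$ consist of the pairs in $X_a$ that vanish on $Q$. Coarse objects are piecewise linear or piecewise constant on $\T_j$, with $j=\min(k+m,L)$, and at most $C2^{md}$ elements of $\T_j$ meet $Q$. Their restrictions to $Q$ thus span a space of dimension at most $C2^{md}$. It follows that
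\begin{equation}\label{eq:codim}
X^1+X^2\ \text{ has codimension at most $C2^{md}=Ct^{-2d}$ in } X_a .
\end{equation}

Let $\mathcal H$ be the orthogonal sum of $V_h$ and the Euclidean space indexed by the $I$. Define
\[
\mathcal Lx=\big((\nabla u,\sP),\,(t^{-1/2}\rho_I(x))_I\big)\in\mathcal H .
\]
If $\mathcal P$ is the orthogonal projection onto $\mathcal LX_a$, then $B_a[w]=\|w\|^2-\|\mathcal P(w,0)\|^2$. Split $\mathcal H=\mathcal H^1\oplus\mathcal H^2$, where $\mathcal H^1$ comprises the fields supported in $Q$ and the coordinates $I$ with $\supp\phi_I\subset Q$. The inclusion $\mathcal LX^2\subset\mathcal H^2$ is immediate.

We claim that $\mathcal LX^1\subset\mathcal H^1$. For $x\in X^1$ we have $\rho_I(x)=-(\sP,\nabla\phi_I)$ for all $I$, and $\sP$ is a sum of fields $\sP_\tau$ from inner spaces $H_\tau$. If the level of $\phi_I$ does not exceed that of $\tau$, then $\nabla\phi_I$ is constant on $\tau$ and $(\sP_\tau,\nabla\phi_I)=0$. So $\rho_I(x)\ne0$ requires that $\phi_I$ overlap an inner $\tau$ and be of a finer level. Its support then lies in the box of $H_\tau$, hence in $\hat Q$. Being a union of elements of $\T_h$, it lies in $Q$. This proves the claim.

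The projection onto $\mathcal LX^1\oplus\mathcal LX^2$ therefore preserves $\mathcal H^1$ and $\mathcal H^2$. By \eqref{eq:codim}, $\mathcal P$ differs from it by an operator of rank at most $Ct^{-2d}$. Only this difference contributes to $1_{Q^c}B_a1_Q$, which proves (iii).
\end{proof}

The second lemma shows how to minimize a quadratic form with this structure.

\begin{lemma}\label{lem:dp}
Fix a shift. Let $B$ be a symmetric operator on $V_h$ with $0\le B[w]\le\|w\|^2$ and $\rank(1_{Q^c}B1_Q)\le r$ for all clusters $Q$, where $r\ge1$. Let $W_T\subset\R^{2d}$, $T\in\T_h$, be nonempty finite sets, and suppose that $B$ and the $W_T$ are rational with total bit length $\bits'$. Then one can find $\tilde w\in\prod_TW_T$ such that
\[
B[\tilde w]\le B[w]+t\|w\|^2\qquad\forall\,w\in\textstyle\prod_TW_T ,
\]
in time $(r/t)^{Cr}(\bits')^{C}$.
\end{lemma}

\begin{proof}
Put $\delta=t/(9(L+3))$. Let $\Pi_Q$ be the orthogonal projection onto the range of $1_QB1_{Q^c}$. This range consists of fields supported in $Q$ and has dimension at most $r$.

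We build for each cluster $Q$ a list of fields supported in $Q$, starting from the finest partition. For a single element $T$, the \emph{candidates} are the values in $W_T$. For any other cluster, they are all the sums of one listed field from each child. The zero field, if it is a candidate, is listed. The other candidates are sorted into classes
\[
(1+\delta)^j\le\|w_Q\|^2<(1+\delta)^{j+1},\qquad j\in\mathbb Z .
\]
Within class $j$ we scan the candidates in increasing order of $B[w_Q]$. A candidate $w_Q$ is listed unless a previously listed $w'_Q$ of that class satisfies $\|\Pi_Q(w_Q-w'_Q)\|^2\le\delta^2(1+\delta)^j$. Thus every candidate $w_Q$ has a listed representative $w'_Q$, possibly itself, with
\begin{equation}\label{eq:rep}
B[w'_Q]\le B[w_Q],\qquad\|w'_Q\|^2\le(1+\delta)\|w_Q\|^2,\qquad\|\Pi_Q(w_Q-w'_Q)\|\le\delta\|w_Q\| .
\end{equation}
The output $\tilde w$ minimizes $B$ over the list of the whole mesh.

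To estimate the error, consider one partition and a field $w=\sum_Qw_Q$ whose pieces are candidates. Let $w'=\sum_Qw'_Q$ be formed from their representatives. Put
\[
O=B-\sum_Q1_QB1_Q,\qquad\Pi=\sum_Q\Pi_Q .
\]
The operator $O$ is a difference of two operators that lie between $0$ and the identity, so its norm is at most one. If $v$ is supported in $Q$ and $\Pi_Qv=0$, then $Ov=1_{Q^c}Bv=0$. Hence $O=O\Pi$. Since $B[w]=\sum_QB[w_Q]+O[w]$, the bounds \eqref{eq:rep} give
\[
B[w']-B[w]\le\big(O\Pi(w'-w),\,w'+w\big)\le3\delta\|w\|^2,\qquad\|w'\|^2\le(1+\delta)\|w\|^2 .
\]
The pieces of $w'$ on the next coarser partition are again candidates. Starting from any $w\in\prod_TW_T$ and repeating this replacement $L+3$ times, we reach a field in the final list. Along the way $B$ increases by at most
\[
3\delta(L+3)(1+\delta)^{L+3}\|w\|^2\le t\|w\|^2 .
\]

The listed fields of class $j$ have projections in a ball of radius $2(1+\delta)^{j/2}$, in a space of dimension at most $r$. Their mutual distances exceed $\delta(1+\delta)^{j/2}$. Comparing volumes shows that there are at most $(5/\delta)^r$ of them. The running time follows from this bound, as detailed in Appendix~\ref{app}.
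\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} Let $W_T=\D-z^\circ_T$. For each shift, apply Lemma~\ref{lem:dp} to
\[
B=(B_a+C_1t\,\mathrm{Id})/(1+C_1),\qquad r=C_1t^{-2d},
\]
and call the output $w_a$. The field $z^\circ+w_a$ is an assignment. Let $y'$ be any assignment and put $w=y'-z^\circ$. By \eqref{eq:JA} and Lemma~\ref{lem:structure}(i),
\[
J(z^\circ+w_a)\le B_a[w_a]+C_1t\|w_a\|^2\le B_a[w]+(2C_1+1)\,t\|w\|^2 .
\]
Let $y$ be the one with the least cost among these $2^L$ assignments. Averaging over $a$ and using Lemma~\ref{lem:structure}(ii), we get
\[
J(y)\le J(y')+(3C_1+1)\,t\,\|y'-z^\circ\|^2 .
\]
We take for $t$ the largest power of two with $(3C_1+1)t\le\eps$. Then $r\le C\eps^{-2d}$, which gives the stated running time.

\medskip
\noindent\textbf{(b)} Compute $\hat y$ from Problem P3 and put $z^\circ=P\hat y$. Let $y^*$ be a global minimizer. By \eqref{eq:JA}, $A[y^*-\hat y]\le2J^*+2J(\hat y)$. Combining this with \eqref{eq:stab} and \eqref{eq:ratio}, we find
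\[
\|y^*-z^\circ\|^2\le2\|y^*-\hat y\|^2+2J(\hat y)\le C_2\big(J^*+\eta^2|\Omega|\big),
\]
with an integer $C_2$ that depends only on $K$. Part (a), applied with $\eps/C_2$ in place of $\eps$ and with $y'=y^*$, completes the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:stab}, \ref{thm:convex} and \ref{thm:main} carry over to linear elasticity with piecewise linear displacements. One replaces $\nabla u$ by the symmetric gradient and $\sP$ by minus the stress. Korn's inequality gives \eqref{eq:bpx} in the new norm, and the proofs are otherwise unchanged.
\end{remark}

\section{Test cases}

The first two cases describe what the ADM does and does not guarantee. This method replaces an assignment $y^j$ by an assignment $y^{j+1}$ that is closest to $Py^j$ on every element. The third case shows how far Theorems~\ref{thm:convex} and \ref{thm:main} could be improved.

\subsection{Test case 1: two data pairs}

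Take $\zeta=0$, $q=0$ and $\partial\Omega_D=\partial\Omega$. For a unit vector $\mathbf c$, consider the $2$-monotone set $\D=\{(0,0),(\mathbf c,-2\mathbf c)\}$. Clearly $J^*=0$. Constant fields are orthogonal to $\nabla U_h$, so the constant assignment $y=(\mathbf c,-2\mathbf c)$ has $Py=(0,-2\mathbf c)$. This state is at distance $1$ from $y$ and at distance $2$ from the other pair. Hence $y$ is a fixed point of the ADM on every mesh, with $J(y)=|\Omega|$.

The ADM therefore has no finite approximation ratio from arbitrary starting points. However, it never increases the cost. If it is started from the assignment $\hat y$ of Problem P3, all its iterates satisfy \eqref{eq:ratio}.

\subsection{Test case 2: a densely sampled law}

The failure above is caused by gaps in the data. In this subsection only, we allow $\D$ to be infinite, so that it can cover a whole law. The argument is a global version of the transversality estimates for alternating projections \cite{DIL2015}.

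\begin{theorem}[The ADM for dense data]\label{thm:adm}
Let $F:\R^d\to\R^d$ have a $K$-monotone graph $\mathcal M=\{(\eP,-F(\eP)):\eP\in\R^d\}$. Let $\D$ be a closed set at Hausdorff distance at most $\sigma$ from $\mathcal M$. On any mesh and from any initial assignment,
\[
J(y^j)^{1/2}\le\vartheta^jJ(y^0)^{1/2}+4(1+K^2)\,\sigma\,|\Omega|^{1/2},\qquad\vartheta=\frac{K}{\sqrt{1+K^2}} .
\]
\end{theorem}

\begin{proof}
Let $y=y^j$ and $w=y-Py=(w_e,w_s)$, so that $w\perp\delta Z_h$. Since $(0,\sP)\in\delta Z_h$ whenever $\sP\perp\nabla U_h$, we have $w_s=\nabla\lambda$ for some $\lambda\in U_h$. Testing $w$ against a pair $(\nabla\lambda,\sP)\in\delta Z_h$ gives $\int_\Omega\Phi(w)=(\zeta\lambda,\lambda)\ge0$. Thus $\|w^-\|\le\|w^+\|$.

The map $F$ is monotone and Lipschitz, so $\eP\mapsto\eP+F(\eP)$ is onto \cite{Minty1962}. By \eqref{eq:mono}, $\mathcal M$ is then the graph of a map $z^+\mapsto z^-$ defined on all of $\R^d$, with Lipschitz constant $\omega=(K-1)/(K+1)$. Choose $z_1\in V_h$ with values in $\mathcal M$ and $|z_1-y|\le\sigma$. Let $z_2$ be the field with values in $\mathcal M$ such that $z_2^+=z_1^+-\mu w^+$, where $\mu=(1-\omega)/(1+\omega^2)$. Then
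\begin{align*}
\|w+z_2-z_1\|^2&\le(1-\mu)^2\|w^+\|^2+\big(\|w^-\|+\mu\omega\|w^+\|\big)^2\\
&\le\|w\|^2-\frac{(1-\omega)^2}{1+\omega^2}\,\|w^+\|^2\le\vartheta^2\|w\|^2 .
\end{align*}
There is an assignment within pointwise distance $\sigma$ of $z_2$. Hence
\[
J(y^{j+1})^{1/2}\le\|y^{j+1}-Py^j\|\le\vartheta J(y^j)^{1/2}+2\sigma|\Omega|^{1/2}.
\]
We iterate this and use $1-\vartheta\ge1/(2(1+K^2))$.
\end{proof}

\subsection{Test case 3: Fourier's law and satisfiability}

Let $\Omega=(0,1)^2$, $\partial\Omega_D=\partial\Omega$ and $\zeta=0$. Let $\T_0$ consist of the two triangles separated by the diagonal from $(1,0)$ to $(0,1)$. We consider data that lie exactly on the law $\sP=-K\eP$, and are therefore $K$-monotone.

\begin{theorem}[Hardness]\label{thm:hard}
Let $K>1$ be rational. For these data and the meshes $\T_L$, it is NP-hard to find an assignment with
\[
J(y)<\Big(1+\frac{K^2-1}{20N}\Big)J^*
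\]
on the instances with $J^*>0$. Consequently, unless $\mathrm P=\mathrm{NP}$:
\begin{itemize}
\item[(a)] for no fixed $K>1$ can the factor $1+\eps$ be achieved in time polynomial in $\bits$ and $1/\eps$;
\item[(b)] if $K$ is part of the input, then for no fixed $\sigma\in(0,2)$ and $C_0>0$ can the factor $C_0K^{2-\sigma}$ be achieved in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{GJ1979}. An instance has variables $x_1,\dots,x_p\in\{\pm1\}$ and $M\ge1$ clauses. Each clause requires that three of the variables add up to $-1$. Let $n=2^L$ be the least power of two with $n\ge\max(p+2,3M+1)$. Then $h=1/n$ and $N=2n^2$.

\medskip
\noindent\textbf{Step 1: a flow problem.}
For $0\le i,j<n$, let $T_{ij}$ be the triangle with vertices $h(i,j)$, $h(i+1,j)$ and $h(i,j+1)$. Consider fields $\gP$ that equal $(\alpha_{ij},\beta_{ij})$ on $T_{ij}$ and vanish on the other triangles. If $\varphi_{ij}$ is the hat function of an interior node, with nodal value one, then
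\begin{equation}\label{eq:node}
(\gP,\nabla\varphi_{ij})=\frac h2\big(\alpha_{i-1,j}-\alpha_{ij}+\beta_{i,j-1}-\beta_{ij}\big),\qquad\|\nabla\varphi_{ij}\|^2=4 .
\end{equation}
Associate row $j\in\{1,\dots,p\}$ with the variable $x_j$. Associate the columns $3c-2$, $3c-1$ and $3c$ with the three variables of clause $c$. We allow the following values:
\begin{itemize}
\item $\alpha_{ij}\in\{\pm2\}$ for $0\le i<n$ and $1\le j\le p$;
\item $\beta_{ij}\in\{\pm1\}$ for $1\le i\le3M$ and $0\le j\le p$, with the restriction $\alpha_{ij}=2\beta_{ij}$ when column $i$ is associated with $x_j$;
\item $\alpha_{3c-2,p+1},\ \alpha_{3c-1,p+1}\in\{\pm1\}$, and $\beta_{3c-1,j}=-1$ for $p+1\le j<n$, for each clause $c$;
\item all other entries are zero.
\end{itemize}
This defines a set $W_T\subset\R^2$ of allowed values on each triangle. The vectors in $W_T$ have a common length, at most $\sqrt5$. Hence $\|\gP\|^2$ has the same value $\gamma\in(0,\frac52]$ for all allowed fields.

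Suppose that the products in \eqref{eq:node} all vanish. At the nodes with $j\le p$, the difference of the $\alpha$'s lies in $\{0,\pm4\}$ and that of the $\beta$'s lies in $\{0,\pm2\}$, so both are zero. Row $j$ then carries a constant value $2x_j$, and each column $i\le3M$ carries the value of its variable for $0\le j\le p$. For $j=p+1$, the three equations of clause $c$ read
\[
\alpha_{3c-2,p+1}=\beta_{3c-2,p},\qquad\alpha_{3c-1,p+1}=-\beta_{3c,p},\qquad\beta_{3c-2,p}+\beta_{3c-1,p}+\beta_{3c,p}=-1 .
\]
The remaining equations hold automatically. Conversely, any solution of the clauses defines such a field.

Let $\Gamma$ be the orthogonal projection onto $\nabla U_h$. We have shown that an allowed field with $\Gamma\gP=0$ exists exactly when the instance is satisfiable. If it is not, then for each allowed field some bracket in \eqref{eq:node} is a nonzero integer, and so
\begin{equation}\label{eq:gap}
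\|\Gamma\gP\|^2\ge\frac{h^2}{16}=\frac1{8N}.
\end{equation}

\medskip
\noindent\textbf{Step 2: a single data set.}
Exactly two triangles have no interior vertex, and both have $W_T=\{0\}$. For any other pair of distinct triangles, some hat function has different gradients on the two. Each such pair thus gives a nonzero linear form on $U_h$, namely one component of the difference of the gradients. There are fewer than $N^2$ of these forms. Choose the nodal values one after another in $\{0,\dots,N^2\}$. Each form excludes at most one value of the last variable on which it depends, so we can make all the forms nonzero. Multiplying by $10K$ gives $u^*\in U_h$ whose gradients on the two triangles of any such pair differ by at least $10Kn$. Define
\[
\D=\big\{(\eP,-K\eP):\eP\in\nabla u^*|_T+W_T,\ T\in\T_h\big\},\qquad(q,v)=K(\nabla u^*,\nabla v)\quad\forall\,v\in U_h .
\]
The construction takes time polynomial in the size of the instance and the bit length of $K$.

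\medskip
\noindent\textbf{Step 3: the cost.}
The pair $z^\circ=(\nabla u^*,-K\nabla u^*)$ is feasible, and every assignment has the form $y=z^\circ+(\gP,-K\gP)$ for some $\gP\in S_h$. Since $\delta Z_h=\nabla U_h\times(\nabla U_h)^\perp$,
\[
J(y)=\|\gP-\Gamma\gP\|^2+K^2\|\Gamma\gP\|^2=\|\gP\|^2+(K^2-1)\|\Gamma\gP\|^2 .
\]
All allowed fields occur in this way. If $\gP$ is not allowed, then $|\gP|\ge10Kn-\sqrt5\ge7Kn$ on some triangle, and $J(y)>24K^2$. Therefore $J^*=\gamma$ if the instance is satisfiable. Otherwise, by \eqref{eq:gap},
\[
J^*\ge\gamma+\frac{K^2-1}{8N}\ge\gamma\Big(1+\frac{K^2-1}{20N}\Big).
\]
Evaluating the cost of an assignment as in the statement thus decides satisfiability.

For (a), take $\eps<(K^2-1)/(20N)$ with $1/\eps=O(N)$. For (b), take an integer $K$, polynomially large in $N$, with $K^\sigma>20C_0N$.
\end{proof}

\section{Conclusions}

We have studied the global optimization problem of DDCM for the diffusion-reaction equation, in the lowest-order natural formulation and with a bounded, non-negative reaction coefficient. For $K$-monotone data, a single convex program gives a certified lower bound and an assignment within a factor $1+K^2$ of it, on any mesh. For fixed $K$ and uniformly refined meshes, the factor $1+\eps$ can be reached in time $f(\eps)$ times a fixed polynomial in the input size. In two dimensions, neither exact minimization nor a polynomial dependence on $1/\eps$ is possible in polynomial time, unless $\mathrm P=\mathrm{NP}$.

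The two algorithms serve different purposes. Problem P3 can be handled by standard convex solvers, and it provides a starting point with a guarantee for the ADM. The scheme of Theorem~\ref{thm:main} settles a question of complexity, and its constants are too large for practical use. We have not carried out numerical experiments with either.

The guarantees refer to the discrete problem on a given mesh. We have not treated the stabilized equal-order formulations of \cite{Bazon2025}, nor the pointwise thermodynamic constraint of \cite{Ausas2026}. Extending Theorem~\ref{thm:main} to those problems, and to locally refined meshes, remains open.

\appendix
\section{Implementation}\label{app}

The algorithm of Theorem~\ref{thm:main}(b) has four stages.
\begin{enumerate}
\item Solve Problem P3 and compute $z^\circ=P\hat y$.
\item For each of the $2^L$ shifts, form the clusters, the operator $B_a$ and the projections $\Pi_Q$.
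\item For each shift, build the lists of Lemma~\ref{lem:dp} and obtain $w_a$.
\item Solve Problem P1 for each $z^\circ+w_a$ and return the assignment of least cost.
\end{enumerate}

All the arithmetic is rational. The scaling of $\phi_I$ enters \eqref{eq:B} only through $\rho_I^2$, hence only through the squared energy norms of the unscaled hat functions. The operator $B_a$ is a Schur complement of a rational quadratic form in $O(N)$ variables. Each $\Pi_Q$ projects onto the range of a rational matrix, for a rational scalar product. Stages 1, 2 and 4 therefore take time polynomial in $\bits$ and $\log t^{-1}$, and the same bound holds for $\bits'$.

It remains to bound the running time in Lemma~\ref{lem:dp}. The nonzero values of $\|w_Q\|^2$ lie between $2^{-b}$ and $2^b$, with $b$ polynomial in $\bits'$. So there are $O(b/\delta)$ classes, and each list has at most $Cb\,(5/\delta)^{r+1}$ entries. There are at most $N(L+3)$ clusters, each with at most $C$ children. Sorting and comparing candidates involves only rational numbers of length polynomial in $\bits'$ and $1/\delta$. The total time is thus at most
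\[
(\bits')^C\Big(\frac{45(L+3)}{t}\Big)^{Cr}.
\]
Finally, $x^k\le k^ke^x$ for $x\ge0$ and integers $k\ge1$, and $e^L\le CN$. Hence $(L+3)^{Cr}\le C(Cr)^{Cr}N$. This gives the bound $(r/t)^{Cr}(\bits')^C$, in which the exponent of $\bits'$ depends on neither $r$ nor $t$.

\end{document}
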